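# Least trimmed squares with conditionally symmetric errors: the critical β-mixing exponent for almost every trimming proportion is 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least trimmed squares (LTS) estimator is known to be asymptotically normal when the β-mixing coefficients are $O(m^{-b})$ with $b>1$ and enough moments exist. We determine how far $b$ can be lowered if normality is required only for most values of the retained proportion $\lambda$. We consider a smooth, identified nonlinear regression whose derivatives have moments of all orders. The data are stationary. Each error is symmetric given the past and the current regressor, is independent of that regressor, and has a continuous, strictly unimodal density.

For $0<b<1$, the set of $\lambda$ at which normality fails has Hausdorff dimension at most $\min\{1,(1-b)/(2b)\}$, and this bound is attained in every such model. Thus LTS is asymptotically normal for almost every $\lambda$ if $b>1/3$. For $b<1/3$, we construct errors with independent signs under which LTS is not $\sqrt n$-consistent for any $\lambda\in[1/2,1)$.

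*Keywords:* least trimmed squares, absolute regularity, rate of convergence, Hausdorff dimension
*JEL codes:* C13, C22

## 1 Introduction

Robust regression is often applied to time series in which the sign of the error is unpredictable while its size is persistent. Least squares tolerates such persistence, because its scores are martingale differences and ergodicity then suffices for a normal limit. The least trimmed squares (LTS) estimator of Rousseeuw (1985) also has martingale scores. However, it selects $[\lambda n]$ of the $n$ observations by ranking the absolute residuals, so dependence among the sizes of the errors can affect it.

Čížek (2004) proved asymptotic normality of LTS in nonlinear regression with independent errors and β-mixing regressors, and Čížek (2008) treated general trimmed estimators for β-mixing observations. The mixing condition comes from the uniform central limit theorem of Arcones and Yu (1994). For coefficients of order $m^{-b}$ it requires $b>1$, however many moments exist. Other results on LTS and related estimators use independent errors (Víšek, 2006), innovations independent of the past (Johansen and Nielsen, 2016), or a special model for outliers (Berenguer-Rico, Johansen, and Nielsen, 2023).

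For $b<1$ the usual tools are unavailable. The central limit theorem can fail for bounded variables (Doukhan, Massart, and Rio, 1994), and Bahadur representations such as that of Wendler (2011) assume faster mixing. Empirical processes in this range were studied by Yu (1994) and by Deb and Mukherjee (2024), who obtain the rate $n^{-b/(1+b)}$ for small classes of functions.

We study LTS for $0<b<1$ as a function of $\lambda$, under the conditions of Section 2.1. These include conditionally symmetric errors and moments of all orders for the derivatives of the regression function. The supremum of the rate exponents that can be guaranteed for all $\lambda$ is $b/(1+b)$. For almost every $\lambda$ it is twice as large, until it reaches $1/2$ at $b=1/3$. We also find the largest possible dimension of the set of $\lambda$ at which a given rate fails. The main difficulty is the upper bound. It rests on showing that many clumps of nearly equal absolute errors make the sample quantile too variable to hit any of them.

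Section 2 gives the assumptions. Section 3 contains the upper bound and Section 4 the matching examples. The main proofs are in the Appendix.

## 2 Least trimmed squares with dependent errors

Consider the model
$$y_i=h(x_i,\beta^0)+\varepsilon_i,\qquad \beta^0\in B\subset\mathbb R^p.\tag{1}$$
Let $r_i(\beta)=y_i-h(x_i,\beta)$, and let $r^2_{[i]}(\beta)$ be the ordered squared residuals. For $\lambda\in[1/2,1)$ put $h_n=[\lambda n]$. The LTS estimator $\hat\beta_n(\lambda)$ is any measurable minimizer over $B$ of
$$S_n(\beta)=\sum_{i=1}^{h_n}r^2_{[i]}(\beta).\tag{2}$$

### 2.1 Assumptions

The coefficient $\beta_m$ of a stationary sequence $(Z_i)$ is the total variation distance between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge m}$ and the product of their laws.

**Assumptions D**

**D1** The sequence $(x_i,\varepsilon_i)_{i\in\mathbb Z}$ is strictly stationary, and $\beta_m\le C_0m^{-b}$ for some $C_0$ and some $b\in(0,1)$.

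**D2** The law of $\varepsilon_i$ given $x_i$ and $(x_j,\varepsilon_j)_{j<i}$ is symmetric about zero.

**D3** The error $\varepsilon_i$ is independent of $x_i$. Its distribution function $F$ has a continuous even density $f$ that is strictly decreasing on $[0,\infty)$.

**Assumptions H**

**H1** The function $h(x,\cdot)$ is continuous on $B$ and twice continuously differentiable on a ball around $\beta^0$. With the supremum taken over this ball, $D_i=1+\sup_\beta\{\|h'_\beta(x_i,\beta)\|+\|h''_{\beta\beta}(x_i,\beta)\|\}$ has moments of all orders.

**H2** With $\dot h_i=h'_\beta(x_i,\beta^0)$, the matrix $Q_h=\mathsf E\,\dot h_i\dot h_i^T$ is nonsingular.

**Assumption I** The set $B$ is compact, $\beta^0$ is an interior point, and $P\{h(x_i,\beta)\ne h(x_i,\beta^0)\}>0$ for every $\beta\ne\beta^0$.

Linear regression with Gaussian regressors and normal, Student, or double exponential errors is covered. Compared with Čížek (2004), we ask for unimodality and for more moments of the derivatives. We do not ask for summable mixing coefficients, serially independent errors, error moments, or a Vapnik–Červonenkis condition.

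We write $\kappa=b/(1+b)$ and $q(u)=F^{-1}\{(1+u)/2\}$, and we put
$$C_\lambda=\lambda-2q(\lambda)f(q(\lambda)),\qquad \sigma^2_\lambda=\mathsf E\,\varepsilon_i^2I(|\varepsilon_i|\le q(\lambda)),\qquad V_\lambda=C_\lambda^{-2}\sigma_\lambda^2Q_h^{-1}.$$
Assumption D3 implies $C_\lambda>0$.

### 2.2 Alternative form of the objective function

The next formula is a discrete version of the representation of tail means in Rockafellar and Uryasev (2000).

**Lemma 2.1** *For every $H\subset\{1,\dots,n\}$,*
$$S_n(\beta)=\max_{s\ge0}\Big\{\sum_{i\in H}r_i^2(\beta)+(h_n-|H|)s^2-R_H(\beta,s)\Big\},\tag{3}$$
*where $R_H(\beta,s)=\sum_{i\in H}(r_i^2(\beta)-s^2)_++\sum_{i\notin H}(s^2-r_i^2(\beta))_+$.*

*Proof:* The expression in braces equals $\sum_i\min(r_i^2,s^2)-(n-h_n)s^2$, so it does not depend on $H$. If $H$ indexes the $h_n$ smallest squared residuals, it equals $S_n-R_H$. Here $R_H\ge0$, with equality at $s^2=r^2_{[h_n]}$. □

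## 3 Asymptotic linearity and normality

For $\gamma\in(0,1/2]$, let $E_\gamma$ be the set of $\lambda\in[1/2,1)$ at which the following expansion fails:
$$\hat\beta_n(\lambda)-\beta^0=\frac{Q_h^{-1}}{nC_\lambda}\sum_{i=1}^n\dot h_i\varepsilon_iI(|\varepsilon_i|\le q(\lambda))+o_p(n^{-\gamma}).\tag{4}$$
This set is nonrandom. We write $\dim$ for Hausdorff dimension.

**Theorem 3.1** *Under Assumptions D, H, and I, the set $E_\gamma$ is empty for $\gamma<\kappa$, and*
$$\dim E_\gamma\le\gamma/\kappa-1\qquad\text{for }\kappa\le\gamma\le1/2.$$

The proof is given in Appendix B.

The summands in (4) are stationary ergodic martingale differences with variance $\sigma_\lambda^2Q_h$. The central limit theorem of Billingsley (1961) therefore gives the following.

**Corollary 3.2** *Under Assumptions D, H, and I,*
$$\sqrt n\,\{\hat\beta_n(\lambda)-\beta^0\}\to N(0,V_\lambda)\quad\text{in distribution}$$
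*for all $\lambda$ outside a set of dimension at most $(1-b)/(2b)$. If $b>1/3$, this holds for almost every $\lambda$.*

## 4 Lower bound

Let $E^*_\gamma$ be the set of $\lambda\in[1/2,1)$ such that, for some $c>0$,
$$\limsup_{n\to\infty}P\big(\|\hat\beta_n(\lambda)-\beta^0\|>c\,n^{-\gamma}\log n\big)>0.$$
Then $E_\gamma^*\subset E_\gamma$, and LTS is not $\sqrt n$-consistent at any point of $E^*_\gamma$.

**Theorem 4.1** *Fix any regression function and any law of $(x_1,\varepsilon_1)$ satisfying D3, H, and I. Let $0<b<1$ and $\kappa<\gamma\le1/2$. There is a sequence with this marginal law that satisfies Assumptions D, with $\beta_m\le4m^{-b}$, and for which*

1. *$\dim E^*_\gamma=\gamma/\kappa-1$ if $\gamma\le2\kappa$;*
2. *$E^*_\gamma=[1/2,1)$ if $\gamma>2\kappa$.*

*In this sequence, the regressors and the signs of the errors form two i.i.d. sequences, independent of each other and of the absolute errors.*

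The proof is given in Appendix C.

The mechanism is as follows. Assumption D1 allows a sample of size about $N$ to contain a few atypical stretches of length $N^{1-\kappa}$. Up to logarithms, one stretch can supply $N^{\gamma-\kappa}$ clumps, each consisting of $N^{1-\gamma}$ nearly equal absolute errors. A clump at the trimming point displaces the estimator by about $N^{-\gamma}$.

The same stretches shift the sample quantiles, and this shift is diluted as $n$ grows from $N$ to $2N$. Each clump therefore passes through the trimming point for an interval of $\lambda$ of length about $N^{-\kappa}$. These intervals cover all $\lambda$ when $\gamma>2\kappa$.

### 4.1 Implications

Theorems 3.1 and 4.1 give the following worst cases under Assumptions D, H, and I.

| | $0<b<1/3$ | $1/3<b<1$ |
|---|---|---|
| Supremum of rate exponents valid for every $\lambda$ | $b/(1+b)$ | $b/(1+b)$ |
| Supremum valid for almost every $\lambda$ | $2b/(1+b)$ | $1/2$ (attained) |
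| Largest set on which normality fails | all of $[1/2,1)$ | dimension $(1-b)/(2b)$ |

Čížek (2004, Section 4.1) proposes choosing $\lambda$ by weighing the breakdown point against $V_\lambda$. If $b>1/3$, the variance used in this comparison is correct for almost every $\lambda$. If $b<1/3$, it may be correct for none. In a linear model with finite error variance, least squares keeps its usual limit on the same data, so any fixed positive proportion of trimming can then lose the $\sqrt n$ rate.

The sample sizes at which LTS fails must depend on $\lambda$, however. Randomizing $\lambda$ restores normality.

**Proposition 4.2** *Let Assumptions D, H, and I hold with any $b\in(0,1)$. If $\Lambda$ has a density on $[1/2,1)$ and is independent of the data, then $\sqrt n\,V_\Lambda^{-1/2}\{\hat\beta_n(\Lambda)-\beta^0\}$ converges in distribution to a standard normal vector.*

The proof is given in Appendix B.

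## 5 Conclusion

Under the assumptions of Section 2.1, the mixing exponent for LTS can be lowered from $b>1$ to $b>1/3$ at the cost of a null set of trimming proportions. It cannot be lowered below $1/3$. At $b=1/3$ the exceptional set can have dimension one, and we have not decided whether it can have positive measure. The examples use dependent absolute errors, so they do not apply to i.i.d. errors. The upper bound uses moments of all orders for the derivatives.

## Appendix

We take $\beta^0=0$. Put
$$U_i=2F(|\varepsilon_i|)-1,\qquad e_i=\operatorname{sgn}\varepsilon_i,\qquad \xi_i=e_i\dot h_i,\qquad W_i=(\xi_i,D_i).$$
Then $U_i$ is uniform on $(0,1)$ and independent of $W_i$, and $|\varepsilon_i|=q(U_i)$. Let $\nu_t(A)=\#\{1\le i\le t:U_i\in A\}$ and $\nu_t(u)=\nu_t((0,u])$. Let $\hat u$ be the $h_n$th smallest of $U_1,\dots,U_n$. Ties are allowed.

The number $\delta>0$ is sufficiently small in terms of $b$. Constants $c,C$ may depend on the model and on $\delta$, and sample sizes are large. A *stretch* is a set of consecutive indices. The concentration function is $\mathcal L(X,m)=\sup_yP(y\le X\le y+m)$.

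We use three published results.

- **Coupling** (Berbee, 1979). If successive stretches are at distance at least $g$, they have mutually independent copies, each differing from its original with probability at most $\beta_g$.
- **Kesten's inequality** (Kesten, 1969). There is an absolute constant $C_K$ such that, for i.i.d. $X_1,\dots,X_r$,
$$\mathcal L(X_1+\dots+X_r,m)\le C_K\,\mathcal L(X_1,m)\,[r\{1-\mathcal L(X_1,m)\}]^{-1/2}.$$
- **Cantor sets** (Falconer, 2003, Example 4.6). Suppose each interval of level $j-1$ contains at least $m_j\ge2$ intervals of level $j$, separated by gaps of at least $g_j$, where $g_j$ decreases strictly. Then the limit set has dimension at least $\liminf_j\log(m_1\cdots m_{j-1})/\{-\log(m_jg_j)\}$.

### A Lemmas on counts and order statistics

Assumptions D hold throughout this appendix.

**Lemma A.1** *We have $\hat u-\lambda=O_p(n^{-\kappa})$.*

*Proof:* Covariances of indicators at lag $m$ are bounded by $\beta_m$, so $\operatorname{var}\nu_T(u)\le CT^{2-b}$. Cut the sample into blocks of length $T=\lceil n^{1-\kappa}\rceil$, and couple the odd and the even blocks separately. Uniformly in $u$,
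$$\mathsf E|\nu_n(u)-nu|\le C(nT^{1-b})^{1/2}+n\beta_T\le Cn^{1-\kappa}.$$
Now apply Markov's inequality at $u=\lambda\pm Kn^{-\kappa}$ with $K$ large. □

The next lemma says that a count which has started to spread continues to do so.

**Lemma A.2** *Let $m\ge1$ and $\mathcal L_t=\mathcal L(\nu_t(u),m)$. If $\mathcal L_t\le0.99$, then for all $n$*
$$\mathcal L_n\le C\{(t/n)^{1/2-\delta}+m^{-b}\},$$
*where $C$ does not depend on $u,m,t,n$.*

*Proof:* Choose an integer $r$ with $20C_Kr^{-1/2}\le\alpha:=(r+1)^{-1/2+\delta}\le1/2$, and put $g=[m/r]$. We may assume $n\ge t$ and $r\beta_{g+1}\le0.4$. Otherwise the claim holds with a large $C$.

The hypothesis forces $t>m$, so $t_1=rt+(r-1)g\le(r+1)t$. Split $t_1$ indices into $r$ stretches of length $t$, separated by gaps of $g$ indices. The gaps contribute between $0$ and $m$ to the count, which costs a factor of two in the concentration function. Coupling and Kesten's inequality give
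$$\mathcal L_{t_1}\le\alpha\mathcal L_t+r\beta_{g+1}\le0.99.$$
By iteration, there are $t_k\le(r+1)^kt$ with $\mathcal L_{t_k}\le\alpha^k+2r\beta_{g+1}$.

Take the largest $k$ with $(r+1)^kt\le n$. Discard up to $g$ indices after $t_k$ and decouple the remainder. This gives $\mathcal L_n\le2\mathcal L_{t_k}+\beta_{g+1}$, and the claim follows. □

Conversely, a count which has not started to spread rarely receives a clump.

**Lemma A.3** *Let $A\subset(0,1]$ be an interval. Suppose that, for each $t'\le t$, the count $\nu_{t'}(A)$ lies in some fixed interval of length $2m$ with probability at least $0.98$. If $(t/T)\beta_T\le0.01$, then*
$$\pi:=P\{\nu_T(A)>6m+6T|A|\}\le5T/t.$$

*Proof:* Suppose not, and put $K=\lceil1/\pi\rceil$. Then $(2K+1)T\le t$. Consider $2K+1$ consecutive blocks of length $T$. Call the count over $k$ consecutive blocks *typical* if it lies in the interval $[c_k,c_k+2m]$ given by the hypothesis, with $c_0=0$.

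For $1\le j\le K$, let $Y_j^-$ be the count over blocks $1,\dots,2j-2$, and let $Y_j^+$ be the count over blocks $2j+2,\dots,2K+1$. The three remaining blocks have count at most $6T|A|$ with probability at least $1/2$. With positive probability this happens while $Y_j^-$, $Y_j^+$, and the total are all typical. Hence
$$c_{2K+1}\le c_{2j-2}+c_{2K-2j}+4m+6T|A|.$$

Let $A_j$ be the event that block $2j$ has count above $6m+6T|A|$. If $A_j$ occurs and both $Y_j^\pm$ are typical, then the total exceeds $c_{2K+1}+2m$, because counts are nonnegative. Block $2j$ is separated by a whole block from the indices of $Y_j^\pm$. Therefore
$$0.02\ge P\Big(\bigcup_jA_j\Big)-K(0.04\pi+2\beta_T)\ge1-(1-\pi)^K-0.04K\pi-3K\beta_T.$$
Since $1\le K\pi\le2$ and $K\beta_T\le0.01$, the right side exceeds $1/2$. This is a contradiction. □

Fix a sequence of sets $\mathcal W_l$ of values of $W_i$. The set $\mathcal W_1$ is the whole space, and $\mathcal W_{2k}=\{D>2^k\}$. The remaining terms list the sets $\{D\le A,\ \xi\in\mathcal C\}$, where $A\in\mathbb N$ and $\mathcal C$ is a dyadic cube.

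Fix $\gamma\in(0,1/2]$, and let $N$ be a power of two. A *window* is a dyadic interval $I=(u,u']\subset(0,1]$ of length $\omega\ge N^{-\gamma-3\delta}$. It is *irregular* on a stretch $S$ if, for some $l\le N$,
$$\big|\#\{i\in S:U_i\in I,\ W_i\in\mathcal W_l\}-|S|\,\omega P(W_1\in\mathcal W_l)\big|>N^{1-\delta}\omega .$$
Let $\pi(I)$ be the largest probability of this event over stretches with $|S|\le N$. Put
$$m=N^{1-3\delta}\omega\ge N^{1/2-6\delta},\qquad \mathcal L(I)=\min_{v\in\{u,u'\}}\ \sup_{t\ge N/5}\mathcal L(\nu_t(v),m).$$

**Lemma A.4** *For every window length $\omega$,*
$$\sum_{|I|=\omega}\pi(I)\le CN^\delta m^{-b}/\omega,\tag{5}$$
$$\sum_{|I|=\omega}\pi(I)\mathcal L(I)\le N^{-\kappa+2\delta}/\omega.\tag{6}$$

*Proof:* 1. *Irregularity requires clumps or coupling failures.* By stationarity, take $S=\{1,\dots,|S|\}$. Cover $\{1,\dots,N\}$ by at most $2N/T$ blocks of length $T\le N$, and couple the odd and the even blocks separately. Let $Y_k(I)$ and $Y_k^*(I)$ count the points in $I$ from block $k$ and from its copy. Put
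$$\Delta(I)=\sum_k\big[\{Y_k(I)+Y_k^*(I)\}I(\text{block $k$ differs from its copy})+Y_k^*(I)\,I(Y_k^*(I)>24m)\big].$$

In the count that defines irregularity, replace each block by its copy and truncate its contribution at $24m$. For all $l$ and $S$, this changes the count by at most $\Delta(I)$ and its mean by at most $\mathsf E\Delta(I)$.

The new odd and even sums each have independent terms in $[0,24m]$ and variance at most $24mN\omega$. By Bernstein's inequality, each deviates from its mean by more than $N^{1-\delta}\omega/4$ with probability at most $2e^{-cN^\delta}$. Hence
$$\pi(I)\le4Ne^{-cN^\delta}+4\,\mathsf E\Delta(I)/(N^{1-\delta}\omega).$$
Summing over any family $\mathcal I$ of windows of length $\omega$ gives
$$\sum_{I\in\mathcal I}\pi(I)\le\frac{CN^\delta}{\omega}\Big\{T^{-b}+\frac1T\,\mathsf E\sum_{I\in\mathcal I}\nu_T(I)\,I(\nu_T(I)>24m)\Big\}.\tag{7}$$
For $T=\lceil m\rceil$ the last sum vanishes, which proves (5).

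2. *Clumps are rare where the counts are concentrated.* Let $t(I)\in(m,\infty]$ be the first $t$ at which $\mathcal L(\nu_t(v),m)\le0.99$ for an endpoint $v$ of $I$. For $1\le t\le N$, let $\mathcal I_t$ consist of the windows of length $\omega$ with $t(I)>t$. Take $T=\lceil C_1t^{1-\kappa}\rceil$, with the constant $C_1$ so large that $(t/T)\beta_T\le0.01$. We claim that
$$\mathsf E\sum_{I\in\mathcal I_t}\nu_T(I)\,I(\nu_T(I)>24m)\le C\,(T^2/t)\log N.\tag{8}$$

We may assume $T>24m$. Let $\omega_0$ be the dyadic length with $m\le T\omega_0<2m$. Since $T\le N^{1-3\delta}$, we have $\omega_0\ge\omega$. For a dyadic interval $J$ with $|J|\ge\omega_0$, let $\tilde J$ be the convex hull, possibly empty, of the windows of $\mathcal I_t$ inside $J$. Call $J$ *crowded* if $\nu_T(\tilde J)>12T|J|$.

For $t'\le t$, the count $\nu_{t'}(v)$ at each endpoint $v$ of $\tilde J$ lies in an interval of length $m$ with probability above $0.99$. Lemma A.3 therefore applies to $\tilde J$, and $J$ is crowded with probability at most $5T/t$.

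We now use a Calderón–Zygmund stopping argument. A window $I\in\mathcal I_t$ with $\nu_T(I)>24m$ has a crowded ancestor of length $\omega_0$, so it lies in a maximal crowded interval $J$. The interval $(0,1]$ is never crowded. Thus $J$ has a parent that is not crowded, which gives $\nu_T(\tilde J)\le24T|J|$. The sum in (8) is consequently at most
$$24T\sum_J|J|\,I(J\text{ is crowded}).$$
There are $O(\log N)$ dyadic lengths, and (8) follows.

By (7) and (8), and because $T^{-b}$ and $T/t$ are both $O(t^{-\kappa})$,
$$\sum_{I\in\mathcal I_t}\pi(I)\le CN^\delta t^{-\kappa}(\log N)/\omega.\tag{9}$$

3. *Summation.* Group the windows by the power of two $t$ for which $t<\min\{t(I),N\}\le2t$. In that group, Lemma A.2 gives $\mathcal L(I)\le C\{(t/N)^{1/2-\delta}+m^{-b}\}$. This bound is trivial when $t(I)\ge N$. By (5) and (9), the left side of (6) is at most
$$\frac{CN^\delta}{\omega}\Big\{\log N\sum_tt^{-\kappa}(t/N)^{1/2-\delta}+m^{-2b}\Big\}.$$
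The geometric sum is $O(N^{-\kappa})$, since $\kappa<1/2-\delta$. Also $m^{-2b}\le N^{-b+12\delta}\le N^{-\kappa}$, since $b>\kappa$. This proves (6). □

Let $\Omega_n(\lambda)$ be the event that
$$\big|\#\{i\le n:U_i\in J,\ W_i\in\mathcal W_l\}-n|J|P(W_1\in\mathcal W_l)\big|\le20\,n^{1-\delta}|J|\tag{10}$$
for all $l\le n$ and all intervals $J\subset(0,1]$ with $|J|\ge n^{-\gamma-\delta}$ whose closure contains $\hat u$.

**Lemma A.5**

1. *We have $P(\Omega_n(\lambda))\to1$ for all $\lambda$ outside a set $X_\delta$. This set is empty if $\gamma-\kappa+11\delta<0$. Otherwise $\dim X_\delta\le(\gamma-\kappa+11\delta)/(\kappa-10\delta)$.*
2. *We have $\int_{1/2}^1\{1-P(\Omega_n(\lambda))\}\,d\lambda=O(n^{-b/3})$.*

*Proof:* Let $N/2<n\le N$. Split the sample into two stretches $S_1,S_2$, each of length at least $N/5$, and a gap of $g=\lceil N^{1/4}\rceil$ indices between them. Call a window $I$ *near* if $\operatorname{dist}(I,\hat u)\le2N^\delta|I|$. Call it *bad* if it is irregular on $S_1$ or on $S_2$. If $I$ is not bad, its counts over the whole sample are within $3N^{1-\delta}|I|$ of their means.

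If no near window is bad, then $\Omega_n(\lambda)$ holds. To see this, approximate $J$ from inside and from outside by windows whose common length lies in $(N^{-\delta}|J|/2,\,N^{-\delta}|J|]$.

Otherwise, let $I$ be a longest near bad window. The closed convex hull of $I$ and $\hat u$ contains at most $CN^{1+\delta}|I|$ observations. This is trivial if $|I|=1$. If $|I|<1$, the hull is covered by $O(N^\delta)$ near windows of length $2|I|$, none of which is bad. Consequently the following event occurs:

> $B_I$: the window $I$ is bad, and $\big|\#\{i\in S_1\cup S_2:U_i\le v\}-h_n\big|\le CN^{1+\delta}|I|$ at both of its endpoints $v$.

For fixed data, the $\lambda$ for which $B_I$ occurs form a set of measure at most $CN^\delta|I|$. By (5), the integral in part 2 is at most $CN^{2\delta}\sum_\omega m^{-b}=O(N^{-b/3})$. This proves part 2.

For part 1, replace the joint law of the two stretches by the product law. This changes the probability of any union of events $B_I$ by at most $\beta_g\to0$. Under the product law, condition on the stretch on which $I$ is irregular. The count from the other stretch must then lie in a given interval of length $CN^{4\delta}m$. Hence $B_I$ has probability at most
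$$\rho_N(I)=N^{5\delta}\pi(I)\mathcal L(I),$$
which depends on neither $\lambda$ nor $n\in(N/2,N]$.

By (6), the sum of $\rho_N$ over all windows is at most $2N^{\gamma-\kappa+10\delta}$. Its sum over windows of length at least $N^{-\kappa+8\delta}$ is at most $2N^{-\delta}$. By Lemma A.1, with probability tending to one, all shorter near windows lie in $[\lambda-d_N,\lambda+d_N]$, where $d_N=N^{-\kappa+10\delta}$.

Let $X^N$ be the set of $\lambda$ for which the sum of $\rho_N$ over the windows inside this interval exceeds $N^{-\delta}$. Let $X_\delta$ consist of the points that lie in $X^N$ for infinitely many powers of two $N$. Outside $X_\delta$, we have $P(\Omega_n(\lambda))\to1$.

Points of $X^N$ at mutual distances above $2d_N$ involve disjoint families of windows, so there are at most $2N^{\gamma-\kappa+11\delta}$ of them. Thus $X^N$ is covered by that many intervals of length $4d_N$. If the exponent is negative, $X^N$ is eventually empty. Otherwise $\sum_NN^{\gamma-\kappa+11\delta}d_N^a$ converges for every $a>(\gamma-\kappa+11\delta)/(\kappa-10\delta)$, so $X_\delta$ has zero $a$-dimensional Hausdorff measure. □

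### B Proof of asymptotic linearity

**Lemma B.1** *Let Assumptions D, H, and I hold. If $P(\Omega_n(\lambda))\to1$ along a sequence of sample sizes, then (4) holds along that sequence.*

*Proof:* Write $q=q(\lambda)$ and $\hat s=q(\hat u)$. Let $H$ index the $h_n$ smallest $|\varepsilon_i|$. Constants may now depend on $\lambda$. We work on $\Omega_n(\lambda)$ intersected with the event
$$\max_{i\le n}D_i\le n^{\delta/3},\qquad|\hat u-\lambda|\le n^{-\kappa+\delta},$$
whose probability tends to one. The sets $H$ and $\{i:U_i\le\lambda\}$ differ in $|\nu_n(\lambda)-h_n|=o_p(n)$ indices.

1. *Consistency.* Take $s=q$ in (3). The uniform ergodic theorem for bounded functions continuous in $\beta$ gives, uniformly on $B$,
$$S_n(\beta)/n\ge\Gamma(\beta)+o_p(1),\qquad\Gamma(\beta)=\mathsf E\min\{r_1^2(\beta),q^2\}-(1-\lambda)q^2.$$
Also $S_n(0)/n\to\sigma_\lambda^2=\Gamma(0)$ in probability. By D3, $P(|\varepsilon_1-d|\le s)<P(|\varepsilon_1|\le s)$ for $d\ne0$ and $s>0$. With Assumption I, this makes $0$ the unique minimizer of the continuous function $\Gamma$. Hence there are $z_n\to0$ with $n^\gamma z_n\to\infty$ and $P(\|\hat\beta_n\|\le z_n)\to1$.

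2. *The sum over $H$.* Put $G_n=\sum_H\dot h_i\varepsilon_i$. By the Cauchy–Schwarz inequality and the ergodic theorem,
$$n^{-1}\sum_{i\in H}\{\dot h_i\dot h_i^T-\varepsilon_ih''_{\beta\beta}(x_i,0)\}\to\lambda Q_h\quad\text{in probability}.$$
Taylor's formula, H1, and dominated convergence then give, uniformly in $\|\beta\|\le z_n$,
$$\sum_{i\in H}r_i^2(\beta)=S_n(0)-2\beta^TG_n+n\lambda\,\beta^TQ_h\beta+o_p(n\|\beta\|^2).\tag{11}$$

3. *The linear term.* Let $G(u)=\sum_i\dot h_i\varepsilon_iI(U_i\le u)$. Consider the points of $\lambda+n^{-\gamma-\delta}\mathbb Z$ within $n^{-\kappa+\delta}$ of $\lambda$. One of them, say $u'$, is within $n^{-\gamma-\delta}$ of $\hat u$. By (10), $\|G_n-G(u')\|\le Cn^{1-\gamma-2\delta/3}$.

For a fixed grid point $u$, each coordinate of $G(u)-G(\lambda)$ has the form $\sum_ie_ic_i$, where $c_i$ is a function of $(x_i,|\varepsilon_i|)$. By D2, $\exp(a\sum e_ic_i-a^2\sum c_i^2/2)$ is a supermartingale for every real $a$. Hence, as in de la Peña (1999),
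$$P\Big(\Big|\sum e_ic_i\Big|\ge y,\ \sum c_i^2\le V\Big)\le2e^{-y^2/(2V)}.$$

Apply Markov's inequality to $\#\{i:|U_i-\lambda|\le n^{-\kappa+\delta}\}$. It shows that $\sum c_i^2\le n^{1-\kappa+2\delta}$ at all grid points, with probability tending to one. A union bound gives $\max_u\|G(u)-G(\lambda)\|=o_p(\sqrt n)$. Therefore
$$G_n=G(\lambda)+o_p(n^{1-\gamma}),\qquad G(\lambda)=O_p(\sqrt n).\tag{12}$$

4. *The term $R_H$.* We show that, uniformly in $n^{-\gamma}\le z\le z_n$, $\|t\|\le1$, and $|y|\le1$,
$$R_H(zt,\hat s+zy)=nz^2\{2qf(q)(t^TQ_ht+y^2)+o_p(1)\}.\tag{13}$$
Put $v_i=(|\varepsilon_i|-\hat s)/z$. The $i$th term of $R_H$ vanishes unless $|v_i|\le2D_i$, and it is at most $C(zD_i+z^2D_i^2)$.

Let $A\ge2$ be a power of two. Since $|U_i-\hat u|\le2f(0)z|v_i|$, inequality (10) for the sets $\{D>2^k\}$ gives
$$\sum_iD_i\,I(D_i>A,\ |v_i|\le2D_i)\le Cnz\sum_{A\le2^k\le n^{\delta/3}}4^k\{P(D_1>2^k)+n^{-\delta}\}\le Cnz(A^{-1}+n^{-\delta/3}).$$
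Together with the ergodic theorem for $D_i^2I(D_i>A)$, this shows that the terms with $D_i>A$ contribute at most $nz^2\{C/A+o_p(1)\}$.

If $D_i\le A$ and $|v_i|\le2A$, then
$$r_i^2(zt)-(\hat s+zy)^2=2qz\{v_i-\xi_i^Tt-y+o(1)\}.$$
By (10), there are $O(nz)$ such indices, and only $o(nz)$ of them have $v_i=0$. Their contribution to $R_H$ is thus
$$2qz\sum_{D_i\le A}k(\xi_i^Tt+y,v_i)+o(nz^2),\qquad k(a,v)=(a-v)_+I(v>0)+(v-a)_+I(v\le0).$$

For a fixed dyadic cube $\mathcal C$ and fixed $v<v'$, taking sums or differences in (10) gives, uniformly in $z$,
$$\frac{\#\{i:D_i\le A,\ \xi_i\in\mathcal C,\ v<v_i\le v'\}}{nz}\to2f(q)(v'-v)P(D_1\le A,\ \xi_1\in\mathcal C).$$
The function $k$ is Lipschitz on each side of $v=0$, and $\int k(a,v)\,dv=a^2/2$. Approximation on finer and finer finite partitions shows that the contribution equals
$$nz^2\big\{2qf(q)\,\mathsf E[(\xi_1^Tt+y)^2I(D_1\le A)]+o(1)\big\},$$
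uniformly in $z,t,y$. Since $\mathsf E\xi_1=0$ and $\mathsf E\xi_1\xi_1^T=Q_h$, letting $A\to\infty$ proves (13).

5. *Minimization.* The function $R_H(\beta,s)$ is convex in $s^2$. By (13), its minimum over $s$ is attained with $|y|\le1$, with probability tending to one. Take $z=\max(\|\beta\|,n^{-\gamma})$ and combine (3), (11), and (13). Uniformly in $\|\beta\|\le z_n$,
$$S_n(\beta)-S_n(0)=-2\beta^TG_n+nC_\lambda\beta^TQ_h\beta+o_p(n\|\beta\|^2+n^{1-2\gamma}).$$

The quadratic part is minimized at $\tilde\beta=(nC_\lambda Q_h)^{-1}G_n=O_p(n^{-\gamma})$. The inequality $S_n(\hat\beta_n)\le S_n(\tilde\beta)$ yields
$$\|\hat\beta_n-\tilde\beta\|^2\le o_p(\|\hat\beta_n-\tilde\beta\|^2+n^{-2\gamma}).$$
Thus $\hat\beta_n=\tilde\beta+o_p(n^{-\gamma})$, and (12) gives (4). □

*Proof of Theorem 3.1:* By Lemmas A.5 and B.1, $E_\gamma\subset X_\delta$ for every small $\delta$. Let $\delta\to0$. □

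*Proof of Proposition 4.2:* Take $\gamma=1/2$. Every increasing sequence of sample sizes has a subsequence $(n_k)$ with $\sum_kn_k^{-b/3}<\infty$. By part 2 of Lemma A.5, $P(\Omega_{n_k}(\lambda))\to1$ for almost every $\lambda$. For these $\lambda$, Lemma B.1 gives the normal limit along $(n_k)$. Integrating characteristic functions against the law of $\Lambda$ gives the claimed limit along $(n_k)$. Since the initial sequence was arbitrary, the limit holds along all $n$. □

### C Proof of the lower bound

Rare long episodes are a standard source of counterexamples under slow mixing; see Doukhan, Massart, and Rio (1994). Here they are designed to create clumps and shift quantiles at the same time.

*Proof of Theorem 4.1:* 1. *Construction.* Let $N_{j+1}=3^{N_j}$, and put
$$\ell_j=[N_j^{1-\kappa}],\qquad w_j=\frac{\ell_j}{N_j},\qquad M_j=\Big\lceil\frac{N_j^{\gamma-\kappa}}{\log N_j}\Big\rceil,\qquad L_j=\frac{\ell_j}{M_j}\sim N_j^{1-\gamma}\log N_j.$$
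Take the integer $N_1$ so large that $\sum_jw_j\le1/4$ and $\sum_{j'>j}w_{j'}\le N_j^{-3}$ for all $j$.

Divide $[1/3,1]$ into $M_j$ equal cells, and call their midpoints the *sites* of stage $j$. The *tooth* at a site $u$ is $[u-w_j/M_j,\,u+w_j/M_j]$. Let $A_j$ be the union of the teeth of stage $j$, with all teeth of later stages removed. The sets $A_j$ are disjoint, and $|A_j|\ge2w_j-2N_j^{-3}\ge w_j$. Let $\phi_j$ be the uniform density on $A_j$.

Independently for every stage $j$ and time $t\in\mathbb Z$, start a *burst* with probability $1/N_j$. It covers the times $t,\dots,t+\ell_j-1$. Let $\chi_i$ be the largest stage of a burst covering $i$, or $0$ if there is none. It is finite almost surely, and $p_j=P(\chi_i=j)\le w_j$ for $j\ge1$. Since $p_j\phi_j\le1$ and the $A_j$ are disjoint,
$$\phi_0=\Big(1-\sum_{j\ge1}p_j\phi_j\Big)\Big/p_0$$
is a density on $(0,1)$.

Given $(\chi_i)$, draw the $U_i$ independently with densities $\phi_{\chi_i}$. Each $U_i$ is then exactly uniform. Independently, draw i.i.d. regressors $x_i$ and i.i.d. fair signs $e_i$, and set $\varepsilon_i=e_iq(U_i)$. The sequence is stationary, has the prescribed marginal law, and satisfies D2.

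2. *Mixing.* The observations up to time $0$ and those from time $m$ on share only $(\ell_j-m)_+$ start indicators of stage $j$. Replacing these by independent copies when generating the later observations makes the two parts independent. Since $w_j\le\ell_j^{-b}$,
$$\beta_m\le2\sum_{j:\,\ell_j>m}w_j\le4m^{-b}.$$

Steps 3–5 prove the following.

**Claim.** *For each $\lambda_1<1$ there is $K\ge1$ with this property. If $\lambda\in[1/2,\lambda_1]$ and, for infinitely many $j$, some site $u$ of stage $j$ satisfies*
$$Kw_j\le u-\lambda\le2Kw_j,\tag{14}$$
*then $\lambda\in E^*_\gamma$.*

3. *Choice of the sample size.* Take such $j$ and $u$, and drop the index $j$ from $N,\ell,w,M,L$. Put
$$\rho=\frac{2(u-\lambda)}{(1-\lambda)w}\ge4K,\qquad k=\lceil\rho\rceil+2.$$
These numbers are bounded, so we pass to a subsequence on which $k$ is constant.

For $N\le n\le2N$, consider the following event. Exactly $k$ bursts of stage $j$ meet $\{1,\dots,n\}$, they are disjoint and lie inside it, and no burst of a later stage meets it. By the Poisson approximation, this event has probability at least $e^{-2}/k!-o(1)$. We condition on any configuration of the stages $\ge j$ in this event. The estimates below are uniform over such configurations.

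The $k\ell$ values $U_i$ in these bursts are i.i.d. with density $\phi_j$. Its distribution function satisfies $\Phi_j(u)=u-(1-u)/2+o(1)$. The other values are $\ell_{j-1}$-dependent, with density
$$\bar\phi=\frac{1-\sum_{j'\ge j}p_{j'}\phi_{j'}}{1-\sum_{j'\ge j}p_{j'}}\le2.$$
As $p_j\sim w$, their distribution function satisfies $\bar\Phi(u)=u+w(1-u)/2+o(w)$.

The conditional mean of $\nu_n(u)$ is $\mu_n=k\ell\,\Phi_j(u)+(n-k\ell)\bar\Phi(u)$. It does not depend on the configuration, and
$$\frac{\mu_n}n-\lambda=\frac{(1-\lambda)w}2\Big\{\rho+1-\frac{kN}n+o(1)\Big\}.$$
This is negative at $n=N$ and positive at $n=2N$. The increments of $\mu_n-\lambda n$ are at most one in absolute value. We can therefore fix a nonrandom $n\in[N,2N]$ with $|\mu_n-h_n|\le2$.

The conditional variance of $\nu_n(u)$ is at most $2n\ell_{j-1}\le2n\log N$. This is $o(L^2)$ because $\gamma\le1/2$. Hence
$$H=\{i\le n:U_i\le u\}\quad\text{satisfies}\quad|H|=h_n+o_p(L).\tag{15}$$

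Put $s=q(u)$, $\Gamma_0=\sum_H\varepsilon_i^2+(h_n-|H|)s^2$, and $G=\sum_H\dot h_i\varepsilon_i$. Independence of the signs gives $G=O_p(\sqrt n)=o_p(L)$. By Taylor's formula, with probability tending to one,
$$\Big|\sum_{i\in H}\{r_i^2(\beta)-\varepsilon_i^2\}\Big|\le2\|\beta\|\|G\|+Cn\|\beta\|^2\tag{16}$$
for all small $\beta$. From here on, $C$ depends only on the model and $\lambda_1$.

4. *A point with a small objective function.* By H2, there are a unit vector $t$ and constants $c_0,A>0$ with $P(\xi_1^Tt\ge2c_0,\ D_1\le A)\ge c_0$. By symmetry, the same bound holds for $\xi_1^Tt\le-2c_0$.

A burst observation falls in each half of the tooth at $u$ with probability $(1+o(1))/(2M)$. So, with probability tending to one, this tooth contains at least $c_0kL/3$ observations of each of the following types:

- type 1: $i\in H$, $D_i\le A$, and $\xi_i^Tt\le-2c_0$;
- type 2: $i\notin H$, $D_i\le A$, and $\xi_i^Tt\ge2c_0$.

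Put $z=c_1kL/n$. Here $c_1>0$ is so small that $q(1/2)c_0^2/(2c_1)\ge C+2$, with $C$ from (16). Observations in the tooth satisfy
$$\big||\varepsilon_i|-s\big|\le CL/N\le2Cz/(c_1k).$$
Since $k\ge4K$, we can choose $K$, depending only on the model and $\lambda_1$, so that this is at most $c_0z/2$.

For both types, $|r_i(zt)|=|\varepsilon_i|-z\xi_i^Tt+O(z^2)$. Therefore $r_i^2(zt)\ge s^2+2sc_0z$ for type 1, and $r_i^2(zt)\le s^2$ for type 2.

Remove $d=\lceil c_0kL/4\rceil$ indices of type 1 from $H$, and add $d+h_n-|H|$ indices of type 2. By (15), this is possible with probability tending to one. The new set has $h_n$ elements, so
$$S_n(zt)-\Gamma_0\le2z\|G\|+Cnz^2-2sc_0zd\le-nz^2\tag{17}$$
with probability tending to one.

5. *No point near zero does as well.* Let $0<\eta<1$. By (3) and (16), for $\|\beta\|\le\eta z$,
$$S_n(\beta)-\Gamma_0\ge-2z\|G\|-Cn\eta^2z^2-\bar R,$$
where
$$\bar R=\sum_i(2s\eta zD_i+\eta^2z^2D_i^2)\,I\big(\big||\varepsilon_i|-s\big|\le\eta zD_i\big).$$
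The conditional densities of $U_1,\dots,U_n$ sum to at most $2n+k\ell/w\le(k+2)n$. The $D_i$ are independent of the $U_i$. Hence the conditional mean of $\bar R$ is at most $Ckn\eta^2z^2$.

Take $\eta$ small in terms of $k$. Markov's inequality and (17) show that $\|\hat\beta_n\|>\eta z$ with conditional probability at least $1/2$. The unconditional probability is at least $e^{-2}/(2\,k!)-o(1)$. Since $z$ has exact order $n^{-\gamma}\log n$, the Claim follows.

6. *Size of the exceptional set.* If $\gamma>2\kappa$, the spacing $2/(3M_j)$ of the sites is $o(w_j)$. Every $\lambda\in[1/2,1)$ then satisfies (14) for all large $j$. This proves part 2.

If $\gamma\le2\kappa$, then $w_jM_j\to0$. Take $\lambda_1=3/4$. Starting from $[1/2,3/4]$ at a large index, keep at level $j$ those intervals $[u-2Kw_j,\,u-Kw_j]$ that lie inside an interval kept at level $j-1$. Each parent contains at least $m_j=[w_{j-1}M_j]$ of them, separated by gaps of at least $g_j=1/(2M_j)$.

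By the Claim, the resulting Cantor set lies in $E^*_\gamma$. Its dimension is at least
$$\liminf_j\frac{\log m_{j-1}}{-\log(m_jg_j)}=\lim_j\frac{\log M_{j-1}}{-\log w_{j-1}}=\frac{\gamma-\kappa}{\kappa}.$$
Theorem 3.1 gives the reverse inequality, which proves part 1. □
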